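# Tight worst-case bounds on the composite gradient mapping of generalized FISTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized fast proximal gradient method of Kim and Fessler is Nesterov's accelerated scheme with freely chosen weights $t_i$. This paper determines how the weights govern the true worst case of the composite gradient mapping. For the best of $N$ iterates, the inverse square of the normalized worst case is $\sum_{i<N}(2T_i-t_i^2)+o(N^3)$ for all weights, where $T_i=t_0+\dots+t_i$. The optimal constant for the rate $N^{-3/2}$ is therefore exactly $3$. For the final iterate, the optimal constant is exactly $\sqrt{27/2}$. The final iterate of the tapered method FPGM-OCG has the rate $\Theta(N^{-4/3})$, rather than the rate $N^{-3/2}$ suggested by earlier computations. Even weights chosen with full knowledge of the cost function cannot improve the exponent $3/2$.

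## 1 Introduction

FISTA [1], also called the fast proximal gradient method (FPGM), applies Nesterov's acceleration to the proximal gradient method (PGM). Kim and Fessler [6] placed it in a family, the generalized FPGM (GFPGM), indexed by a sequence of weights. On unconstrained smooth problems this family is Nesterov's scheme [13] with arbitrary weights.

Using a relaxed performance estimation problem (PEP) [4], they bounded the smallest composite gradient mapping among the iterates and tuned the weights to that bound. The resulting method, FPGM-OCG, raises its weights for $N/2$ iterations and then tapers them linearly. Their computations with the exact PEP of [16] showed that the relaxation is loose. The computations also suggested that FPGM-OCG keeps the rate $N^{-3/2}$ at its final iterate [6, Sec. 5.3], where only $O(1/N)$ was proved.

This paper asks how the *true* worst case depends on the weights, and in particular what tapering achieves. We answer this for both the best and the final iterate. A linear taper is optimal for the best iterate, provided that it starts at $2N/3$ and is twice as steep as in [6]. For the final iterate, every polynomial taper loses a power of $N$, and switching the momentum off abruptly is optimal.

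The closest earlier results are the following. For smooth problems, upper bounds of the type in Thm. 1 appear in [7], and Du [5] recently proved that the one for Nesterov's standard weights is exact at the query points. For composite problems, further $O(N^{-3/2})$ upper bounds appear in [3, 11]. Limits on final-iterate rates when $N$ is not known in advance are studied in [18]. Methods outside GFPGM reach the rate $N^{-2}$ [8, 9, 10]. To our knowledge, it was not known whether some choice of weights does so as well. We show that none does.

Sec. 2 fixes the setting. Secs. 3 and 4 treat the smallest and the final composite gradient mapping. Sec. 5 considers adaptive weights. Sec. 6 compares the methods, and Sec. 7 concludes.

## 2 Problem, methods, and contribution

We minimize $F=f+\phi$ on $\mathbb R^d$. Here $f$ is convex with $L$-Lipschitz gradient, $\phi$ is proper, closed and convex, and some minimizer $x_*$ satisfies $\|x_0-x_*\|\le R$. After dividing $F$ by $L$, we assume $L=1$. Write
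$$p(y)=\operatorname{prox}_\phi(y-\nabla f(y)),\qquad G(y)=y-p(y),\qquad \rho(x)=\operatorname{dist}(0,\partial F(x)).$$
The map $p$ is nonexpansive, and $G$ is the composite gradient mapping.

Weights $t=(t_0,\dots,t_{N-1})$ are *admissible* if $t_0=1$, $t_i\ge0$ and $t_i^2\le T_i:=\sum_{l\le i}t_l$. We set $T_{-1}=0$ and $t_i=0$ for $i\ge N$. We use the form of GFPGM in [6, Sec. 3.3], with zero weights also allowed.

> **Algorithm GFPGM**
>
> Input: $x_0$, $z_0=x_0$, admissible weights $t$.
>
> For $i=0,\dots,N-1$:
> $$y_i=\frac{T_{i-1}x_i+t_iz_i}{T_i},\qquad g_i=G(y_i),\qquad x_{i+1}=y_i-g_i,\qquad z_{i+1}=z_i-t_ig_i .$$

Let $\theta_0=1$ and $\theta_{i+1}=\frac12\big(1+\sqrt{1+4\theta_i^2}\big)$, so that $\theta_i=i/2+O(\log(i+2))$. The methods in [6] correspond to the following weights.

- PGM: $t_i=1$.
- FPGM: $t_i=\theta_i$.
- FPGM-$a$: $t_i=(i+a)/a$ with $a\ge2$.
- FPGM-$m$, based on [14]: $t_i=\theta_i$ for $i\le m$, and $t_i=0$ afterwards.
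- FPGM-OCG: $t_i=\theta_i$ for $i<\lfloor N/2\rfloor$, and $t_i=(N-i+1)/2$ afterwards.

Admissibility gives $T_i-\sqrt{T_i}\le T_{i-1}$, so by induction
$$t_i\le\sqrt{T_i}\le\theta_i\le i+1. \tag{2.1}$$

We study the worst cases
$$\mathcal B_{\min}(t)=\sup\ \min_{0\le i\le N}\frac{\|G(x_i)\|}{R},\qquad \mathcal B_{\rm fin}(t)=\sup\frac{\|G(x_N)\|}{R},$$
where the suprema run over all problems in all dimensions. Our results are expressed through
$$S_{n,k}=\sum_{i=n}^{k-1}t_i,\qquad D_{n,k}=\sum_{i=n}^{k-1}(2T_i-t_i^2).$$
The $i$th term of $D_{n,k}$ lies between $T_i$ and $2T_i$. Unless particular weights are specified, asymptotic estimates are uniform over admissible weights.

The first lemma collects known refinements of the basic proximal gradient inequality; see [3, 17].

**Lemma 1.** *For all $y$ and $u$,*
$$\rho(p(y))\le\|G(y)\|\le\rho(y), \tag{2.2}$$
$$F(u)\ge F(p(y))+\langle G(y),u-y\rangle+\tfrac12\|G(y)\|^2+\tfrac12\rho(p(y))^2. \tag{2.3}$$

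*Proof.* Put $x=p(y)$, $g=G(y)$ and $s=g-\nabla f(y)\in\partial\phi(x)$. The function $\omega=\frac12\|\cdot\|^2-f$ is convex with 1-Lipschitz gradient, and
$$r:=\nabla\omega(y)-\nabla\omega(x)=s+\nabla f(x)\in\partial F(x).$$
Hence $\rho(x)\le\|r\|\le\|g\|$. If $s'\in\partial\phi(y)$, then $y=\operatorname{prox}_\phi(y+s')$, so $\|g\|\le\|s'+\nabla f(y)\|$. This proves (2.2).

By [12, Thm. 2.1.5], $\omega(x)\ge\omega(y)+\langle\nabla\omega(y),x-y\rangle+\frac12\|r\|^2$. Equivalently,
$$f(x)\le f(y)-\langle\nabla f(y),g\rangle+\tfrac12\|g\|^2-\tfrac12\|r\|^2 .$$
Adding $f(y)\le f(u)-\langle\nabla f(y),u-y\rangle$ and $\phi(x)\le\phi(u)-\langle s,u-y+g\rangle$ gives (2.3). ∎

**Lemma 2.** *For $u\in\operatorname{dom}F$, let $E_i(u)=T_{i-1}(F(x_i)-F(u))+\frac12\|z_i-u\|^2$, with the first term omitted when $i=0$. Then*
$$E_{i+1}(u)+\tfrac12(2T_i-t_i^2)\,\rho(x_{i+1})^2\le E_i(u).$$

*Proof.* Take $y=y_i$ in (2.3), and add its instances at $x_i$ and $u$ with weights $T_{i-1}$ and $t_i$. Since $T_{i-1}x_i+t_iu-T_iy_i=t_i(u-z_i)$, the result is
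$$E_i(u)\ge E_{i+1}(u)+\tfrac12(T_i-t_i^2)\|g_i\|^2+\tfrac12T_i\,\rho(x_{i+1})^2 .$$
Now apply (2.2). ∎

Taking $u=x_*$ and using the nonexpansiveness of $p$, we obtain for $i\ge1$
$$F(x_i)-F(x_*)\le\frac{R^2}{2T_{i-1}},\qquad \|z_i-x_*\|\le R,\qquad\|x_i-x_*\|\le R. \tag{2.4}$$

## 3 Worst-case analysis of the smallest composite gradient mapping

### 3.1 Upper bound for GFPGM

**Theorem 1.** *For all admissible weights,*
$$\min_{1\le i\le N}\|G(x_i)\|\le\min_{1\le i\le N}\rho(x_i)\le\frac{R}{\sqrt{D_{0,N}}}.$$

*Proof.* Sum Lemma 2 with $u=x_*$, and use (2.2). ∎

### 3.2 Piecewise affine examples

All our examples have $f=0$ and a finite $\phi$. A sequence satisfying the GFPGM recursions with prescribed vectors $g_i$ is then the actual run exactly when $g_i\in\partial\phi(x_{i+1})$ for all $i$.

The Moreau envelope of $\phi$ has the 1-Lipschitz gradient $G$ and the same minimizers as $\phi$. Hence every lower bound in this paper also holds for unconstrained smooth problems.

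The iterates satisfy
$$T_ix_{i+1}=T_{i-1}x_i+t_iz_i-T_ig_i. \tag{3.1}$$
If $g_i=g$ for $n\le i<k$, summation gives
$$z_k=z_n-S_{n,k}\,g,\qquad T_{k-1}(x_k-x_n)=S_{n,k}(z_n-x_n)-\tfrac12\big(S_{n,k}^2+D_{n,k}\big)g. \tag{3.2}$$
We use (3.2) in two ways.

**Run-up.** If the gradient is constant from the start, then $x_k=x_0-X_kg$, where $X_0=0$ and
$$X_k=\frac12\Big(T_{k-1}+\frac{D_{0,k}}{T_{k-1}}\Big)\in\Big[\frac{T_{k-1}}2,\ \frac{T_{k-1}}2+k\Big]. \tag{3.3}$$
This has two consequences.

(R1) Let $\gamma>0$, $\phi(x)=\gamma\max\{x,0\}$ on $\mathbb R$, and $x_0=\gamma(\tau/2+N+1)$. Then $G(x_k)=\gamma$ for every $k\le N$ with $T_{k-1}\le\tau$.

(R2) Let $n\le N$ and $T_{n-1}>2N$. Then $X_k\le X_n$ for $k\le n$, the vector $z_n-x_n$ is a positive multiple of $-g$, and
$$\|z_n-x_n\|\ge\kappa_n\|x_0-x_n\|,\qquad\kappa_n:=\frac{T_{n-1}-2N}{T_{n-1}+2N}.$$

The first claim of (R2) holds because, for $1\le k\le n$,
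$$2(X_n-X_k)\ge(T_{n-1}-T_{k-1})\Big(1-\frac{D_{0,k}}{T_{k-1}T_{n-1}}\Big)\ge0 .$$
The other claims follow from (3.3) and $z_n-x_n=-(T_{n-1}-X_n)g$.

**Bounce.** Consider a block of iterations $[n,n')$ with $n\ge1$ and $S:=S_{n,n'}>0$. Put $D=D_{n,n'}$ and
$$a=\frac{S^2+D}{2S},\qquad b=\frac{S^2-D}{2S},\qquad\text{so that}\quad a+b=S,\quad a^2-b^2=D. \tag{3.4}$$
Let $\nu$ be a unit vector with $\langle\nu,z_n-x_n\rangle=\gamma a$, and prescribe $g_i=\gamma\nu$ on the block. By (3.2), for $n\le k\le n'$ we have $\langle\nu,x_k-x_n\rangle=\gamma\eta_k$, where
$$T_{k-1}\eta_k=b\,S_{k,n'}+\tfrac12\big(D_{k,n'}-S_{k,n'}^2\big). \tag{3.5}$$
In particular $\eta_n=\eta_{n'}=0$ and $\langle\nu,z_{n'}-x_{n'}\rangle=-\gamma b$.

We call the block *elastic* if $b\ge0$, all heights $\eta_k$ are nonnegative, and $T_{n'-1}\le2T_{n-1}$. In an elastic block the iterates climb a ramp and return exactly to its foot. By (3.4), the squared normal component of $z-x$ decreases by $\gamma^2D$, which matches the loss allowed in Lemma 2.

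The next lemma passes the remaining momentum from each bounce to the next, by tilting each ramp into a new dimension.

**Lemma 3.** *Let $[n_j,n_j')$, $j=1,\dots,J$, be elastic blocks with parameters $S_j,D_j,a_j,b_j$. Assume $n_j'\le n_{j+1}$ and $T_{n_1-1}>2N$. For every $\gamma>0$ there is an example in $\mathbb R^{J+1}$ with*
$$\|x_0-x_*\|^2\le\gamma^2\Big(\frac{T_{n_J-1}}{\kappa_{n_1}T_{n_1-1}}\Big)^2\Big(\sum_jD_j+2\max_jb_jS_j\Big),$$
*such that $\|G(x_k)\|=\gamma$ whenever $k$ lies in one of the blocks and $\eta_k\ge1$.*

*Proof.* See Appendix A. ∎

### 3.3 A matching lower bound for all weights

**Theorem 2.** *Uniformly over admissible weights,*
$$D_{0,N}\le\mathcal B_{\min}(t)^{-2}\le D_{0,N}+O\big(N^{59/20}\log N\big).$$

*Proof.* The first inequality is Thm. 1. For the second, let $N$ be large, and put $q=N^{7/5}$ and $r=\lceil N^{1/5}\rceil$. By (2.1), $t_i\le N$ and $T_i\le N^2$ for all $i$.

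*Step 1: constructing one block.* Fix a right end $n'\le N+2$ with $T:=T_{n'-1}\ge20q$. For $0\le k<n'$, let
$$\psi_k=q\Big(1+\frac{n'-k}N\Big)\in[q,3q],\qquad \bar S_k=\psi_k+\sqrt{\psi_k^2+D_{k,n'}} .$$
Then $\bar S_k^2-D_{k,n'}=2\psi_k\bar S_k$, the sequence $\bar S_k$ decreases with $k$, and
$$2q\le\bar S_k\le6q+\sqrt{2(N+2)T}\le T/2-N .$$
Since $S_{0,n'}=T$, there is a largest $n<n'$ with $S_{n,n'}\ge\bar S_n$. By maximality, $S=S_{n,n'}$ lies in $[\bar S_n,\bar S_n+N]$.

The function $s\mapsto\frac12(s-D_{n,n'}/s)$ equals $\psi_n$ at $\bar S_n$, and beyond that point its slope lies in $(0,1]$. The block $[n,n')$ therefore satisfies
$$T_{n-1}\ge T/2,\qquad n'-n\ge2N^{2/5},\qquad\psi_n\le b\le4q,\qquad bS=O(N^{29/10}). \tag{3.6}$$

For $n<k<n'$ we have $0\le S_{k,n'}\le\bar S_k$. With $D_{k,n'}$ held fixed, the right side of (3.5) is concave in $S_{k,n'}$. Evaluating it at $0$ and at $\bar S_k$ gives
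$$T_{k-1}\eta_k\ge\min\Big\{\tfrac12D_{k,n'},\ (b-\psi_k)\bar S_k\Big\}\ge\min\Big\{\tfrac12D_{k,n'},\ 2(k-n)N^{9/5}\Big\}.$$
Thus the block is elastic, and $\eta_k\ge1$ for $n+r\le k\le n'-2$. We say that the block *covers* these indices.

*Step 2: covering the iterates.* Start with the right end $N+2$. After constructing $[n,n')$, take $n+r+1$ as the next right end. Stop as soon as the current right end $n'$ has $T_{n'-1}<20q$. Then every $k\le N$ is either covered or satisfies $T_{k-1}<20q$.

By (3.6) there are $O(N^{3/5})$ blocks. Consecutive blocks share $r+1$ indices, and all other pairs are disjoint. Hence
$$\sum_{\text{blocks}}D\le D_{0,N}+O(N^{14/5}).$$

*Step 3: assembling the example.* Let $\delta=N^{-1/20}$. Group the blocks by the parity of their position in the list and by the value of $\lfloor\log_{1+\delta}T_{n-1}\rfloor$. This gives $O(N^{1/20}\log N)$ groups, each consisting of disjoint blocks.

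Apply Lemma 3 with $\gamma=1$ to each group. Its squared prefactor is $1+O(\delta)$, because $T_{n-1}\ge10q$ for every block. Add one copy of (R1) with $\gamma=1$ and $\tau=20q$.

Take the separable sum of all these examples. GFPGM decouples on it, so $\|G(x_k)\|\ge1$ for every $k\le N$. The squared initial distances add up to at most
$$(1+O(\delta))\Big(D_{0,N}+O(N^{14/5})+O\big(N^{1/20}\log N\cdot N^{29/10}\big)\Big)+O(q^2).$$
Since $D_{0,N}\le2N^3$, the claim follows. ∎

Thm. 2 gives the exact leading constant of $\mathcal B_{\min}$ for every choice of weights that has the rate $N^{-3/2}$.

### 3.4 Optimizing the weights for the smallest composite gradient mapping

> **Algorithm FPGM-OCG⁺**
>
> Run GFPGM with $t_i=\min\{\theta_i,\ N-i\}$ for $i=0,\dots,N-1$.

**Corollary 1.** *The weights of FPGM-OCG⁺ are admissible and maximize $D_{0,N}$. Moreover,*
$$\inf_t\mathcal B_{\min}(t)=(3+o(1))\,N^{-3/2},$$
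*and FPGM-OCG⁺ attains this constant.*

*Proof.* Let $m$ be the last index with $\theta_m\le N-m$. For $i\le m$ we have $t_i^2=T_i$. For $m<i<N$ we have $1\le t_i<\theta_{m+1}$, so $t_i^2-t_i\le\theta_m^2\le T_{i-1}$. The weights are therefore admissible.

For arbitrary weights,
$$D_{0,N}=\sum_{i=0}^{N-1}\big(2(N-i)t_i-t_i^2\big). \tag{3.7}$$
By (2.1), $t_i\le\theta_i$, and under this constraint $\min\{\theta_i,N-i\}$ maximizes each term separately. For these weights,
$$\frac{D_{0,N}}{N^3}\to\int_0^{2/3}\Big(s(1-s)-\frac{s^2}4\Big)ds+\int_{2/3}^1(1-s)^2ds=\frac19 .$$
Thm. 2 completes the proof. ∎

For FPGM-OCG⁺ we have $T_{N-1}\sim N^2/6$. Its cost function bound (2.4) is thus asymptotically $3R^2/N^2$, compared with $4R^2/N^2$ for FPGM-OCG.

## 4 Worst-case analysis of the final composite gradient mapping

### 4.1 Lower and upper bounds for GFPGM

Since $t_N=0$, one more iteration has $y_N=x_N$ and $g_N=G(x_N)$. In this section we abbreviate
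$$S_n=S_{n,N+1},\qquad D_n=D_{n,N+1},\qquad M_n=\frac{2S_n}{S_n^2+D_n}.$$

**Theorem 3.** *If $n<N$ and $T_{n-1}>2N$, then $\mathcal B_{\rm fin}(t)\ge\kappa_nM_n$, already in dimension one.*

*Proof.* We may assume $M_n>0$. Since $\kappa_k$ is nondecreasing in $k$, we may also assume that $n$ maximizes $M_k$ over $k\ge n$.

When $S_k>0$, the block $[k,N+1)$ has the parameters $a_k=1/M_k$ and $b_k=S_k-a_k$. Thus $b_k\le b_n$ for such $k\ge n$. By (3.5), the heights of the block $[n,N+1)$ satisfy
$$T_{k-1}\eta_k=S_k(b_n-b_k)\ge0\quad\text{if }S_k>0,\qquad T_{k-1}\eta_k=D_k/2\ge0\quad\text{if }S_k=0.$$

Take $\phi(x)=\max\{x,-\gamma x\}$ with $x_0=X_n$ and $\gamma=(T_{n-1}-X_n)M_n$. By (R2), the iterates run down the slope $1$ and reach $x_n=0$ with $z_n=-\gamma a_n$. They then bounce with $\nu=-1$ on $[n,N+1)$. Hence $|G(x_N)|=\gamma\ge\kappa_nM_n|x_0|$. ∎

For the upper bound, we compare GFPGM with runs of PGM on dyadic windows. The tool is a discrete form of Brézis's regularization estimate for gradient flows [2, Thm. 3.2].

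**Lemma 4.** *For all $x,u$ and $n\ge1$,*
$$\rho(p^n(x))^2\le\rho(u)^2+\frac{\|x-u\|^2}{n^2},\qquad\rho(p^n(x))^2\le\frac{F(x)-F(x_*)}n .$$

*Proof.* Take $t_i\equiv1$ and $x_0=x$. Then $z_i=x_i=p^i(x)$ and $D_{0,n}=n^2$, and $\rho(x_i)$ is nonincreasing by (2.2). For $\rho(u)<\infty$, Lemma 2 gives
$$n^2\rho(x_n)^2\le\|x-u\|^2-2E_n(u).$$
Convexity gives
$$2E_n(u)\ge\|x_n-u\|^2-2n\rho(u)\|x_n-u\|\ge-n^2\rho(u)^2,$$
which proves the first bound. For the second, (2.2) and (2.3) with $u=y=x_i$ give $F(x_i)-F(x_{i+1})\ge\rho(x_{i+1})^2$. Sum this over $i<n$. ∎

Let $k_j=N+1-2^j$, and let $\tau_j=2^{-j}S_{k_{j+1},k_j}$ be the average weight on the window $[k_{j+1},k_j)$.

**Theorem 4.** *Let $J\ge0$ satisfy $2^{J+1}\le N$, and put $T'=T_{N-2^{J+1}}$. Then*
$$\mathcal B_{\rm fin}(t)\le\Bigg(\frac1{2^{J+1}T'}+\frac{16}{T'^2}\sum_{j=1}^J\tau_j^2\Bigg)^{1/2}+\frac{4\tau_0}{T'} .$$

*Proof.* For $0\le j\le J$, let $u_j=p^{2^j}(x_{k_{j+1}})$. By (2.4), $\|y_i-x_i\|\le2Rt_i/T'$ for $i\ge k_{J+1}$. Since $p$ is nonexpansive,
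$$\|x_{k_j}-u_j\|\le2^{j+1}R\,\tau_j/T' .$$
Lemma 4 and (2.4) now give
$$\rho(u_J)^2\le\frac{R^2}{2^{J+1}T'},\qquad\rho(u_{j-1})^2\le\rho(u_j)^2+\frac{16R^2\tau_j^2}{T'^2}\quad(1\le j\le J).$$
Finally, $G$ is 2-Lipschitz and $k_0=N$, so $\|G(x_N)\|\le\rho(u_0)+4R\tau_0/T'$. ∎

The two bounds agree within a factor $O(\sqrt{\log N})$, however irregular the weights are.

**Corollary 2.** *Let $M=\max_{0\le n<N}M_n$. If $T_{N-1}\ge40N$, then*
$$M/2\le\mathcal B_{\rm fin}(t)\le O\big(\sqrt{\log N}\big)\,M .$$

*Proof.* Put $T=T_{N-1}$. Since $D_0\le4NT\le S_0^2$, there is a largest $n_*<N$ with $S_{n_*}^2\ge D_{n_*}$. By maximality,
$$\sqrt{D_{n_*}}\le S_{n_*}\le\sqrt{D_{n_*}}+\sqrt{T_{n_*}}\le\min\big\{2\sqrt{D_{n_*}},\ 3\sqrt{NT}\big\}. \tag{4.1}$$
Hence $T_{n_*-1}\ge T/2$ and $M_{n_*}\ge\frac45D_{n_*}^{-1/2}$.

For $n<n_*$ we have $M_n\le D_n^{-1/2}\le\frac54M_{n_*}$. For $n\ge n_*$ we have $\kappa_n\ge9/11$. Thm. 3 therefore gives the lower bound.

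For the upper bound, take the largest $J$ with $k_{J+1}\ge n_*$. Then $T'\ge T/2$ and $D_{n_*}\le2^{J+3}T$, so $1/(2^{J+1}T')=O(M^2)$. For $j\le J$ and $n=k_{j+1}$, we have $S_n^2\le4D_n$ and $D_n\le2^{j+2}T$. This gives
$$M\ge\frac{2S_n}{5D_n}\ge\frac{\tau_j}{10T}.$$
Inserting these estimates in Thm. 4 completes the proof. ∎

### 4.2 FPGM-OCG and other tapered weights

**Corollary 3.** *Fix $\alpha\ge0$. Suppose that for $N/2\le i<N$, the weight $t_i$ lies between two fixed positive multiples of $N(1-i/N)^\alpha$. Then*
$$\mathcal B_{\rm fin}(t)=\Theta\big(N^{-\frac{3\alpha+1}{2\alpha+1}}\big).$$
*For FPGM-OCG, where $\alpha=1$,*
$$\Big(\tfrac43\sqrt[3]2-o(1)\Big)N^{-4/3}\le\mathcal B_{\rm fin}(t)\le(7+o(1))\,N^{-4/3}.$$

*Proof.* Choose $K=2^J$ within a factor two of $N^{2\alpha/(2\alpha+1)}$. Then
$$T'=\Theta(N^2),\qquad\sum_{j=0}^J\tau_j^2=O(N^2/K),\qquad S_{N-K}^2=\Theta(KN^2),\qquad D_{N-K}=\Theta(KN^2).$$
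Thms. 3 and 4 both give the order $1/(N\sqrt K)$, which is the first claim.

For FPGM-OCG, put $T=N^2/8$. If $k\to\infty$ and $k=o(N)$, then $T_{N-k}\sim T$, $S_{N-k}\sim k^2/4$ and $D_{N-k}\sim kN^2/4$. Hence
$$M_{N-k}\sim\frac{8k}{k^3+4N^2},$$
and $k\sim(2N^2)^{1/3}$ gives the lower bound.

For the upper bound, choose $K=2^J$ with $T/144\le K^3<T/18$. Here $\tau_j=(3\cdot2^j+1)/4$, so the square of the bound in Thm. 4 is asymptotic to
$$\frac1{2KT}+\frac{12K^2}{T^2}.$$
This expression is convex in $K$. At both ends of the allowed range it equals $\frac7{12}\sqrt[3]{144}\,T^{-4/3}$, which is less than $49N^{-8/3}$. ∎

The exponent $(3\alpha+1)/(2\alpha+1)$ is below $3/2$ for every $\alpha$. For FPGM-OCG, the example meets its ramp $\Theta(N^{2/3})$ iterations before the end. The remaining weights are just large enough to keep the iterates on the ramp until the last step.

### 4.3 Optimizing the weights for the final composite gradient mapping

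**Theorem 5.** *We have*
$$\inf_t\mathcal B_{\rm fin}(t)=\Big(\sqrt{27/2}+o(1)\Big)N^{-3/2},$$
*and FPGM-$m$ with $m=\lfloor2N/3\rfloor$ attains this constant.*

*Proof.* For FPGM-$m$, we have $x_N=p^{N-m-1}(x_{m+1})$. Lemma 4 and (2.4) give
$$\mathcal B_{\rm fin}(t)^{-2}\ge2(N-m-1)\theta_m^2\sim2N^3/27 .$$

Now let the weights be arbitrary. If $T_{N-1}\le N^{5/4}$, then (R1) gives $\mathcal B_{\rm fin}(t)=\Omega(N^{-5/4})$.

Otherwise let $n=n_*$ be as in (4.1). Then $\kappa_n=1-o(1)$ and $M_n\ge1/S_n\ge1/(\sqrt{D_n}+N)$. By (2.1) and (4.1),
$$T_{N-1}=T_{n-1}+S_n\le n^2/4+O(N^{3/2}).$$
Therefore
$$D_n\le2(N+1-n)T_{N-1}\le\tfrac12n^2(N-n)+O(N^{5/2})\le\tfrac2{27}N^3+O(N^{5/2}),$$
and Thm. 3 gives the lower bound. ∎

## 5 Choosing the weights adaptively

Thm. 1 remains valid when the weights are selected during the run, whereas the examples above depend on the weights. One might therefore hope that an adaptive rule reaches the rate $N^{-2}$. The following theorem excludes this, even for a rule that knows $F$ completely.

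**Theorem 6.** *For every sufficiently large $N$, there is one problem in $\mathbb R^2$ on which every admissible choice of weights gives*
$$\min_{0\le i\le N}\|G(x_i)\|\ge\frac{R}{3N^{3/2}} .$$

*Proof.* See Appendix B. ∎

The example sends the iterates into orbit around the tip of a cone, and no choice of weights removes their angular momentum quickly enough. Conservation of angular momentum in a radial potential is classical; see [15] for its use with the continuous-time Nesterov flow.

## 6 Discussion

### 6.1 Summary of the worst-case bounds

Table 1 collects the results. Its third column follows from Thm. 2 by evaluating (3.7) as a Riemann sum. Its last column follows from Cor. 3 and Thm. 5.

| Algorithm | Smallest: bound in [6] | Smallest: exact | Final: bound in [6] | Final: this paper |
|---|---|---|---|---|
| FPGM | $2N^{-1}$ | $\sqrt{12}\,N^{-3/2}$ | $O(N^{-1})$ | $\Theta(N^{-1})$ |
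| FPGM-$(a=4)$ | $6.9N^{-3/2}$ | $4N^{-3/2}$ | $O(N^{-1})$ | $\Theta(N^{-1})$ |
| FPGM-$(m=\lfloor2N/3\rfloor)$ | $5.2N^{-3/2}$ | $\sqrt{81/8}\,N^{-3/2}$ | $5.2N^{-3/2}$ | $\sqrt{27/2}\,N^{-3/2}$ (optimal) |
| FPGM-OCG | $4.9N^{-3/2}$ | $\sqrt{48/5}\,N^{-3/2}$ | $O(N^{-1})$ | $\Theta(N^{-4/3})$ |
| FPGM-OCG⁺ | n/a | $3N^{-3/2}$ (optimal) | n/a | $\Theta(N^{-4/3})$ |

*Table 1. Asymptotic worst cases of the composite gradient mapping, in units of $LR$. "Optimal" means optimal within GFPGM.*

The exact constants in the third column are approximately $3.46$, $4$, $3.18$, $3.10$ and $3$. In particular, plain FISTA has a better worst case than FPGM-$(a=4)$, which reverses the ranking given by the relaxed PEP.

### 6.2 Remaining gaps

Our criterion $\mathcal B_{\min}$ uses the points $x_0,\dots,x_N$, whose direct analysis was left open in [6, Appendix D]. By (2.2), Thms. 2 and 6 also give lower bounds for the set $\{y_0,\dots,y_{N-1},x_N\}$ used there. We do not determine the exact constant for that set.

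We also do not determine the constant of $N^{-4/3}$ for FPGM-OCG, or whether the factor $\sqrt{\log N}$ in Cor. 2 is needed. The error term in Thm. 2 has not been optimized, so that theorem says little about small $N$.

## 7 Conclusion

This paper determined how the weights of GFPGM control the composite gradient mapping. The optimal constants for the rate $N^{-3/2}$ are $3$ at the best iterate and $\sqrt{27/2}$ at the final iterate. The linear taper that is optimal for the best iterate leaves the final iterate at the rate $N^{-4/3}$. No choice of weights, fixed or adaptive, improves the exponent $3/2$, so the faster rates of [8, 9, 10] require leaving this family.

## Appendix A: Proof of Lemma 3

Let $e_0,\dots,e_J$ be an orthonormal basis. Let $\Pi_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{e_0,\dots,e_{j-1}\}$, and write $w_k=T_{k-1}(z_k-x_k)$.

**The trajectory.** Take $x_0\in V_1$. Prescribe $g_i=\gamma_0e_0$ for $i<n_1$, $g_i=\gamma\nu_j$ on block $j$, and $g_i=0$ otherwise. The number $\gamma_0>0$ and the unit vectors $\nu_j$ are chosen below.

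By (3.2), while $g_i=0$ the vector $w$ is constant and $x$ moves by nonnegative multiples of it. We may thus write $w^j=w_{n_j}$ and $w^{j+1}=w_{n_j'}$. Choose $\gamma_0$ so that
$$\|w^1\|^2=\gamma^2T_{n_J-1}^2\Big(\sum_jD_j+2\max_jb_jS_j\Big).$$
By (R2), $w^1$ is a positive multiple of $-e_0$, and $\|x_0-x_{n_1}\|^2$ obeys the bound in the lemma.

Put $A_j=T_{n_j-1}a_j$ and $B_j=T_{n_j'-1}b_j$. By (3.4) and elasticity,
$$A_j^2-B_j^2\le T_{n_j-1}^2D_j,\qquad A_j(A_j+B_j)\le T_{n_j-1}^2(D_j+2b_jS_j). \tag{A.1}$$

Suppose that $w^j\in V_j$ and $\|w^j\|^2\ge\gamma^2A_j(A_j+B_j)$. Then there is a unit vector $\nu_j\in\operatorname{span}\{w^j,e_j\}$ with $\langle\nu_j,w^j\rangle=\gamma A_j$. Let $v_j$ be the component of $w^j$ orthogonal to $\nu_j$. Equations (3.2) and (3.5) give, for $n_j\le k\le n_j'$,
$$w^j=v_j+\gamma A_j\nu_j,\qquad w^{j+1}=v_j-\gamma B_j\nu_j,\qquad x_k-x_{n_j}=c_kv_j+\gamma\eta_k\nu_j, \tag{A.2}$$
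where $c_k=1/T_{n_j-1}-1/T_{k-1}$ is nonnegative and nondecreasing.

By (A.1), $\|w^{j+1}\|^2\ge\|w^j\|^2-\gamma^2T_{n_J-1}^2D_j$. The choice of $\|w^1\|$ and (A.1) therefore make the supposition true for every $j\le J$, by induction.

Moreover, $\langle w^j,w^{j+1}\rangle=\|w^j\|^2-\gamma^2A_j(A_j+B_j)\ge0$. Since $w^{j+1}\in\operatorname{span}\{w^j,e_j\}$, it follows that
$$\Pi_jw^l\in\mathbb R_+w^j\qquad(l\ge j). \tag{A.3}$$

**The ramps do not interfere.** Define
$$\ell_0(x)=\langle e_0,x-x_{n_1}\rangle,\qquad\ell_j(x)=\langle\nu_j,x-x_{n_j}\rangle\quad(1\le j\le J).$$
The *test points* at time $k$ are $x_k$ and, if $k$ lies in block $j$ and $\eta_k\ge1$, also $x_k-\gamma\nu_j$.

A test point with time in $[n_j,n_j']$ has the form $\xi=x_{n_j}+c_kv_j+h\nu_j$ with $h\ge0$. By (A.2),
$$\ell_j(\xi)\ge0,\qquad\langle w^j,\xi-x_{n_j}\rangle\ge0,\qquad\langle w^{j+1},x_{n_j'}-\xi\rangle\ge0. \tag{A.4}$$

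First let $\xi$ be a test point at a time $k\ge n_j'$. Split $\xi-x_{n_j'}$ into free motions and whole or initial parts of later bounces. By (A.4), each piece $\Delta$ satisfies $\Pi_l\Delta\in\mathbb R_+w^l$ for some $l>j$. By (A.3),
$$\Pi_{j+1}(\xi-x_{n_j'})\in\mathbb R_+w^{j+1}.$$
We have $\nu_j\in V_{j+1}$, $\langle\nu_j,w^{j+1}\rangle\le0$ and $\ell_j(x_{n_j'})=0$. Hence $\ell_j(\xi)\le0$. The same argument gives $\ell_0(\xi)\le0$ at times $k\ge n_1$.

Next let $j\ge1$, and let $\xi$ be a test point at a time $k\le n_j$. Split $x_{n_j}-\xi$ into free motions and whole or final parts of the run-up and of earlier bounces. By (R2) and (A.4), each piece $\Delta$ lies in some $V_l$ with $l\le j$ and satisfies $\langle\Delta,w^l\rangle\ge0$. By (A.3), $\langle x_{n_j}-\xi,w^j\rangle\ge0$. Since $x_{n_j}-\xi\in V_j$ and $\Pi_j\nu_j\in\mathbb R_+w^j$, we again have $\ell_j(\xi)\le0$.

Finally, $\ell_0(x_k)\ge0$ for $k\le n_1$, by (R2).

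**The function.** Let
$$\phi=\gamma_0\max\{\ell_0,0\}+\gamma\sum_{j=1}^J\max\{\ell_j,0\}.$$
The signs just established show that $g_{k-1}\in\partial\phi(x_k)$ for every $k\ge1$. The prescribed trajectory is therefore the run of GFPGM. They also give $\phi(x_{n_1})=0$, so $x_*=x_{n_1}$ is a minimizer.

If $k$ lies in block $j$ and $\eta_k\ge1$, the same signs give $\gamma\nu_j\in\partial\phi(x_k-\gamma\nu_j)$. This means that $G(x_k)=\gamma\nu_j$. ∎

## Appendix B: Proof of Theorem 6

Let $\gamma=\frac12N^{-3/2}$, $\varepsilon=N^{-1/2}$, $e=(1,0)$, $c=(\frac12,\frac15)$ and $\lambda=1-\|c\|>0.46$. Define
$$\phi(x)=\gamma\max\{\|x\|,\ 2\langle e,x\rangle-\lambda\},\qquad x_0=(1,\tfrac15).$$
Then $x_*=0$, and we take $R=\|x_0\|<1.02$.

Every subgradient of $\phi$ has norm at most $2\gamma$. At a nonzero point it has norm at least $\gamma$, because $\phi(x)\ge\gamma\|x\|$ and $\phi(0)=0$. Hence $\|x_k\|>2\gamma$ implies $p(x_k)\ne0$ and $\|G(x_k)\|\ge\gamma$. It suffices to prove $\|x_k\|>2\gamma$ for all $k\le N$.

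Put $s_k=\gamma T_{k-1}$ and $\ell(x)=2\langle e,x\rangle-\lambda-\|x\|$. The function $\ell$ is 3-Lipschitz, vanishes at $c$, and increases at rate at least one in the direction $e$.

**Entering the cone.** Let $n$ be the first index with $g_n\ne2\gamma e$, or $n=N$ if there is none. For $k\le n$ we have $\ell(x_k)\ge0$, and (3.3) gives
$$x_k=\big(1-s_k+O(\varepsilon),\tfrac15\big),\qquad z_k=\big(1-2s_k,\tfrac15\big).$$
If $n=N$, we are done. Otherwise $\ell(x_{n+1})\le0$, and
$$\|x_{n+1}-x_n\|\le\frac{t_n}{T_n}\|z_n-x_n\|+2\gamma=O(\varepsilon).$$
Consequently,
$$x_n=c+O(\varepsilon),\qquad s_n=\tfrac12+O(\varepsilon),\qquad z_n=(0,\tfrac15)+O(\varepsilon).$$

**Staying in the cone.** Let $k\ge n$ and $\sigma=s_k-s_n$, so that $\|z_k-z_n\|\le2\sigma$. If $\sigma\le\frac3{20}$, summing (3.1) gives
$$\big\|s_k(x_k-c)+\tfrac\sigma2e\big\|\le\sigma^2+O(\varepsilon).$$
Hence
$$s_k\,\ell(x_k)\le-\tfrac\sigma2+3\sigma^2+O(\varepsilon)\le-\tfrac\sigma{20}+O(\varepsilon).$$

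If $\sigma>\frac3{20}$, Lemma 2 gives
$$s_k\|x_k\|\le E_n(0)=\tfrac12\|c\|+\tfrac1{50}+O(\varepsilon)<0.29 .$$
Then $\|x_k\|<0.45<\lambda$, and so $\ell(x_k)<0$.

Let $\bar n$ be the last index in $[n,N]$ with $\ell(x_{\bar n})\ge0$. The two cases show that $s_{\bar n}-s_n=O(\varepsilon)$. Thus $x_k=c+O(\varepsilon)$ and $z_k=(0,\frac15)+O(\varepsilon)$ for $n\le k\le\bar n$.

**Angular momentum.** Let $\mu_k=s_k\det(x_k,z_k)$. Then $\mu_{\bar n}=\frac1{20}+O(\varepsilon)$.

For $\bar n\le k<N$, the function $\phi$ equals $\gamma\|\cdot\|$ near $x_{k+1}$. Hence $\|g_k\|\le\gamma$ and $\det(x_{k+1},g_k)=0$. By (3.1),
$$\mu_{k+1}=s_{k+1}\det(x_{k+1},z_k)=\mu_k-s_{k+1}\det(g_k,z_k).$$
By (2.1) and (2.4), the total change of $\mu_k$ is at most
$$\gamma^2R\sum_{k<N}\theta_k^2=\frac R{48}+o(1).$$
So $\mu_k\ge\frac1{40}$ for $\bar n\le k\le N$. Since $\|z_k\|\le R$ and $s_k\le\gamma N^2$, we conclude that
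$$\|x_k\|\ge\frac1{20R\sqrt N}>2\gamma$$
for large $N$. All estimates are uniform in the weights. ∎
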